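\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathsf e}
\newcommand{\A}{\mathsf A}
\allowdisplaybreaks

\title{Minimax tracking of time-varying lead-lag effects,\\ scale by scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the multi-scale Brownian lead-lag model of Hayashi and Koike so that the lag at each wavelet level is an unknown Lipschitz function of time, and we ask how well this function can be estimated from complete synchronous observations. Suppose that at level $j$ the correlation lies between $R$ and $2R$ and the lag moves with speed at most $\kappa$, where $\kappa$ is below a universal constant and at least $2^{-(1-\gamma)j}$ for some $\gamma>0$. The minimax $L^1$ risk is governed by $s=R^2/\kappa$. It is of order $2^{-j}s^{-1/3}$ for $s\ge1$. For small $s$ it is $2^{-j}\exp\{\Theta(s^{-2}/\log(1/s))\}$, until it reaches the order $\kappa$. Thus, for fixed $\kappa$, the lag can be tracked at the rate $2^{-j}$ at every fixed positive correlation, and the critical correlation for consistency is of order $(j\log j)^{-1/4}$. If the coarser scales share the same lag, the critical order is $(j\log j)^{-1/2}$ instead. For fixed $R$ and $\kappa$ and the finest levels, the rate $2^{-j}$ persists under positive H\"older continuous stochastic volatilities.

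\medskip
\noindent\textit{Keywords}: Brownian motion; High-frequency data; Lead-lag effect; Minimax risk; Time warping; Wavelet.
\end{abstract}

\section{Introduction}

Two assets exhibit a lead-lag effect when the returns of one are correlated with later returns of the other. The delay reflects how quickly market participants react. Participants differ in their trading horizons, so the delay should depend on the time scale. The mix of active participants changes during a session, so it should also depend on the time of day.

Hayashi and Koike \cite{HK} gave a continuous-time framework for the first kind of dependence. They couple two Brownian motions through one correlation $R_j$ and one lag $\theta_j$ on each Littlewood--Paley frequency band, and they estimate $\theta_j$ by maximizing a wavelet cross-covariance; see also \cite{HK2}. The lags are constant in that framework, as they are in the work of Hoffmann, Rosenbaum and Yoshida \cite{HRY}, Koike \cite{K17} and Shiotani, Hayashi and Koike \cite{SHK}. Yet a main reason to prefer wavelets to Fourier analysis is that they localize in time as well as in scale. Intraday variation of a single lag is modeled in \cite{K21}, and warping algorithms are in use for lead-lag analysis \cite{SZ,ZCSZ}. We know of no result which says when a moving lag at a given scale can be recovered, or how accurately.

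The aim of this paper is to answer both questions for Lipschitz lags and complete synchronous observations. Consider the time scale $2^{-j}$. Let the correlation there lie in $[R,2R]$, and let the lag move with speed at most $\kappa$. The parameters of the other scales are arbitrary and unknown. We assume that $\kappa$ is below a universal constant and that $\kappa2^j$ is at least a fixed power of $2^j$. The lag needs $1/\kappa$ wavelet coefficients to move by one wavelength, and each coefficient carries information of order $R^2$. The natural signal-to-noise ratio is therefore $s=R^2/\kappa$.

When $s$ is small, the metric entropy of the possible lag paths at the resolution of one wavelength exceeds the information in the data. One might expect tracking to break down at a critical value of $s$. We prove that it does not. The minimax error, measured in wavelengths, is finite for every $s>0$. It is of order $s^{-1/3}$ for $s\geq1$. As $s\downarrow0$ its logarithm is of the exact order
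\[
\frac{1}{s^2\log(1/s)},
\]
until the error is as large as the whole daily movement of the lag. If all coarser scales are known to share the lag, $s^2$ is replaced by $s$. This identifies a cost of separating scales which no procedure can avoid. It arises because the cross-covariance at a single scale oscillates and has integral zero, so that a lag fluctuating by one wavelength hides the sign of the signal.

The closest mathematical work concerns testing for a hidden path of elevated means in a planar array of independent Gaussian variables, studied by Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} and by Chatterjee and Zeitouni \cite{CZ}. Their upper and lower bounds do not match in order, and their results do not apply here. We must locate the path, our signal has no definite sign, and our array of local cross-covariances is built from only two time series, so its entries are dependent. We do borrow two ideas from this literature. Polynomial statistics of high degree are used in \cite{CZ}, and the chain form that we adopt comes from the study of directed polymers \cite{BL}. Unpredictable paths \cite{BPP,HM} are used as priors in \cite{ACHZ}. The estimates on Lipschitz paths that we need are proved below.

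Section \ref{sec:model} sets up the model and constructs the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:summary} summarizes them and their limitations. The proofs are in Section \ref{sec:proofs}.

\section*{Notation}

We write $\widehat g(\lambda)=\int g(t)e^{-\sqrt{-1}\lambda t}dt$, and $\langle\cdot,\cdot\rangle$ for the inner product of the real space $L^2(\mathbb R)$ or of $\mathbb R^3$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a Brownian motion $B$ we put $B(u)=\int u\,dB$. A dyadic interval is a set $[a2^\ell,(a+1)2^\ell)$ with integers $a,\ell\ge0$, and $\ell$ is its height.

The positive constants $c$ and $C$ may change from line to line. The symbol $\ee(x)$ stands for a function $C\exp(-c\sqrt{|x|})$ with universal constants, which may also change.

\section{Modeling lead-lag effects that vary in time and scale}\label{sec:model}

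\subsection{Model specification via time warping}

Let $\Lambda_i=[-2^{i+1}\pi,-2^i\pi)\cup(2^i\pi,2^{i+1}\pi]$. Let $P_i$ and $\bar P_i$ be the orthogonal projections onto the functions with spectrum in $\Lambda_i$ and in $[-2^{i+1}\pi,2^{i+1}\pi]$, respectively. Large indices correspond to fine scales; we do not use the relabeling of \cite{HK}. For a measurable $r:\mathbb R\to[-1,1]$ and a function $\theta$ with Lipschitz constant less than one, set
\[
(U_{r,\theta}v)(t)=r(t)\sqrt{1+\theta'(t)}\;v(t+\theta(t)).
\]
Fix integers $0\le j\le J$ and such functions $(R_i,\theta_i)$ for $0\le i\le J$. Our main object is the \emph{multi-scale model}
\begin{equation}\label{multi}
K=\sum_{i=0}^JP_iU_{R_i,\theta_i}P_i .
\end{equation}
For comparison we also treat the \emph{pooled model}, in which level $j$ and everything coarser have one lag:
\begin{equation}\label{pooled}
K=\bar P_jU_{R_j,\theta_j}\bar P_j+\sum_{i=j+1}^JP_iU_{R_i,\theta_i}P_i .
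\end{equation}
We set $p=2$ for \eqref{multi} and $p=1$ for \eqref{pooled}.

\begin{proposition}\label{prop:exist}
In both cases there is a centered Gaussian process $(B^1,B^2)$ whose components are two-sided standard Brownian motions and satisfy
\begin{equation}\label{coupling}
\E[B^1(u)B^2(v)]=\langle u,Kv\rangle,\qquad u,v\in L^2(\mathbb R).
\end{equation}
If all $R_i$ and $\theta_i$ are constant, \eqref{multi} gives the model of \cite{HK}, with cross-spectral density $\sum_iR_ie^{-\sqrt{-1}\theta_i\lambda}1_{\Lambda_i}(\lambda)$.
\end{proposition}

Fix $\delta\in(0,1]$ and put $\tau_J=2^{-J-1}$. We observe the log-prices $X^\nu=B^\nu$, $\nu=1,2$, at all multiples of $\tau_J$ in $[-2\delta,1+2\delta]$. For $R\in(0,1/2]$ and $\kappa\in(0,1)$, let $\mathcal P$ be the set of all parameters such that
\[
R\le R_j(t)\le2R,\qquad|\theta_j(t)|\le\delta,\qquad|\theta_j(t)-\theta_j(t')|\le\kappa|t-t'|\qquad(t,t'\in\mathbb R).
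\]
The function $R_j$ need not be continuous, and nothing further is assumed about the other levels. The minimax risk is
\[
\mathcal R_p=\inf_{\widehat\theta}\ \sup_{\mathcal P}\ \E\int_0^1|\widehat\theta(t)-\theta_j(t)|\,dt .
\]
The loss is convex, so allowing randomized estimators does not change $\mathcal R_p$. Throughout, $s=R^2/\kappa$.

\subsection{Construction of the estimator}\label{sec:est}

Put $N=2^j$ and replace $X^\nu_t$ by $\sqrt NX^\nu_{t/N}$. Level $j$ becomes level $0$, and the sampling step becomes $\tau=2^{j-J-1}\le1/2$. Write
\[
\vartheta(t)=N\theta_j(t/N),\qquad r(t)=R_j(t/N),\qquad\varphi(t)=t+\vartheta(t).
\]
We construct an estimator $\widehat\vartheta$ on $[0,N]$ and set $\widehat\theta_j(t)=\widehat\vartheta(Nt)/N$. The universal constants $\varepsilon_0,c_1,A,L_0$ below are chosen in the proofs.

\medskip\noindent\emph{Step 1: wavelet coefficients.}
Fix a real even function $g\neq0$ such that $0\le\widehat g\le1/2$ and $\|\widehat g^{(k)}\|_\infty\le C^{k+1}k!^2$ for all $k$. If $p=2$, let $\widehat g$ be supported in the interior of $\Lambda_0$. If $p=1$, let it be supported in $(-\pi,\pi)$ and let $g\ge0$. Such functions are obtained from the bump $\exp\{-1/(1-\lambda^2)\}$ by scaling, translation and self-convolution. Put $\Psi=g*g$. Define $g_\tau$ by
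\[
\widehat g_\tau(\lambda)=\widehat g(\lambda)/\mathsf d(\tau\lambda),\qquad \mathsf d(x)=(1-e^{-\sqrt{-1}x})/(\sqrt{-1}x).
\]
For integers $0\le u<N$ and $-\frac32\delta N\le v\le(1+\frac32\delta)N$, set
\[
\xi_u=\sum_kg_\tau(k\tau-u)\Delta_kX^1+\epsilon^1_u,\qquad\eta_v=\sum_kg_\tau(k\tau-v)\Delta_kX^2+\epsilon^2_v .
\]
The sums run over the observed returns $\Delta_kX^\nu=X^\nu_{(k+1)\tau}-X^\nu_{k\tau}$. The vectors $\epsilon^1,\epsilon^2$ are independent auxiliary Gaussian noises, chosen so that $(\xi_u)$ and $(\eta_v)$ are each i.i.d.\ standard normal. Lemma \ref{lem:red} shows that this is possible.

Steps 2--4 are described for $s\le1$. If $s>1$, they are applied to $s^{-1/2}\xi+(1-s^{-1})^{1/2}\xi'$ in place of $\xi$, where $\xi'$ is fresh standard noise. This reduces $R$ to $\sqrt\kappa$ and $s$ to $1$.

\medskip\noindent\emph{Step 2: local statistics.}
Let $h=\lceil\varepsilon_0/\kappa\rceil$ and $H=12h$. A \emph{cell} is a pair $z=(i,x)$ of integers, representing the time block $[iH,(i+1)H)$ and the trial lag $x$. Put
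\[
Z_b(i,x)=h^{-1/2}\sum_{u=iH+bh}^{iH+(b+1)h-1}\xi_u\eta_{u+x}.
\]
Let $L$ be the least integer such that $L\geq L_0$ and $s^pL\log L\ge A$, and put $S=2^{45L}$. We use two \emph{designs} $\iota=1,2$, with
\[
(L_1,b_1)=(L,2),\quad(L_2,b_2)=(3L,11),\quad M_\iota=2^{L_\iota},\quad
Y_\iota=\begin{cases}Z_0&\text{if }p=1,\\ Z_0Z_{b_\iota}&\text{if }p=2.\end{cases}
\]
The second design guards against false signals caused by the dependence between cells.

\medskip\noindent\emph{Step 3: chain statistics.}
Let $I$ be a dyadic interval with $M_\iota^{3/4}\le|I|\le M_\iota$, let $\beta\in[-1,1]\cap L_\iota^{-1}\mathbb Z$, and let $x^\circ\in\mathbb Z$. Set
\[
\mathcal D_I=\{d\in\mathbb N:2^{-L_\iota/4}|I|\le d\le2^{-\sqrt{L_\iota}}|I|\},\qquad\omega_d=\frac d{L_\iota}\log_2\frac{|I|}d,
\]
\[
w(d,y)=\omega_d^{-1}\exp(-|y-\beta d|/\omega_d)\,1\{d\in\mathcal D_I,\ |y|\le2d\},
\]
\begin{equation}\label{chain}
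Q_\iota(I,\beta,x^\circ)=\sum_{z_0,\dots,z_{L_\iota}}\ \prod_{a=1}^{L_\iota}w(z_a-z_{a-1})\prod_{a=0}^{L_\iota}Y_\iota(z_a).
\end{equation}
The sum is over cells $z_a=(i_a,x_a)$ such that $i_0$ is in the left half of $I$ and $|x_0-x^\circ|\le M_\iota$. For large $L_0$, every contributing chain satisfies $i_a\in I$ and $|x_a-x^\circ|\le2M_\iota$.

\medskip\noindent\emph{Step 4: a coarse path.}
Let $m=\lfloor N/(SH)\rfloor$ and $W=\lceil\delta N/S\rceil$. For integers $0\le k<m$ and $|y|\le W$, the statistics of the \emph{box} $(k,y)$ are those in \eqref{chain} with $I\subset[kS,(k+1)S)$ and $|x^\circ-yS|\le3S$. We call $k$ the column of the box. Put
\[
\mathsf t_\iota=(c_1s^{p/2})^{L_\iota+1}(L_\iota\log L_\iota)^{L_\iota}.
\]
Define the alarm $\A_a(k,y)$ to be $1$ if, for each of the two designs, some statistic of the box satisfies $|Q_\iota|\ge\mathsf t_\iota/a$, and $0$ otherwise. Thus $\A_2\le\A_4\le\A_8$. Let $(\widehat y_k)$ maximize $\sum_k\A_4(k,y_k)$ over the integer sequences with $|y_k|\le W$ and $|y_{k+1}-y_k|\le2$. Put $\widetilde\vartheta=S\widehat y_k$ on $[kSH,(k+1)SH)$, and extend the last value up to $N$. If $s\le1$, take $\widehat\vartheta=\widetilde\vartheta$.

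\medskip\noindent\emph{Step 5: refinement when $s>1$.}
Put $\lambda=s^{-1/3}$ and $n_*=\lceil\lambda/\kappa\rceil$. Split $[0,N)$ into intervals $I$ with integer endpoints and lengths in $[n_*,2n_*]$. On each $I$, let $\widehat\vartheta$ be a maximizer over $|y|\le\delta N$ of
\[
F_I(y)-\lambda|y-\widetilde\vartheta(\min I)|,\qquad F_I(y)=\frac1{R|I|}\sum_{|x|\le3\delta N/2}\Psi(x-y)\sum_{u\in I}\xi_u\eta_{u+x}.
\]
This step uses the original $\xi$.

\section{Asymptotic theory}\label{sec:theory}

For $a>0$ define
\[
\Phi_p(s;a)=s^{-1/3}\exp\left\{\frac a{s^p\log(e+1/s)}\right\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $\kappa_0>0$ with the following property. For $\delta\in(0,1]$ and $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and $\gamma$, such that
\[
c\min\{2^{-j}\Phi_p(s;c),\,\kappa\}\ \le\ \mathcal R_p\ \le\ C\,2^{-j}\Phi_p(s;C)
\]
whenever $p\in\{1,2\}$, $0\le j\le J$, $0<R\le1/2$ and $2^{-(1-\gamma)j}\le\kappa\le\kappa_0$.
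\end{theorem}

The two bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{corollary}\label{cor}
Fix $\delta\in(0,1]$ and $\kappa\in(0,\kappa_0]$, and let $j\to\infty$ with $J\geq j$.
\begin{enumerate}
\item[\rm(a)] For every fixed $R\in(0,1/2]$, the risk $\mathcal R_p$ is of exact order $2^{-j}$.
\item[\rm(b)] There are $c,C>0$, depending only on $\delta$, such that the following holds when $R$ depends on $j$. If $R\ge C\sqrt\kappa\,(j\log j)^{-1/(2p)}$, then $\mathcal R_p\to0$. If $R\le c\sqrt\kappa\,(j\log j)^{-1/(2p)}$, then $\liminf\mathcal R_p>0$.
\end{enumerate}
\end{corollary}

\begin{rmk}
The upper bound is uniform over the other levels, which may have correlations close to one and unrelated lags. In the multi-scale model, Theorem \ref{thm:main} therefore applies to the surface $(j,t)\mapsto\theta_j(t)$ at every level which satisfies its assumptions. The bounds do not involve $J$, so sampling faster than the scale of interest does not improve them.
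\end{rmk}

\begin{rmk}
In \cite{HK} the rate for a constant lag loses the square root of the filter length relative to \cite{HRY}, and this loss is tentatively interpreted as the cost of separating scales. For moving lags, Theorem \ref{thm:main} shows where such a cost is unavoidable. For $s\ge1$ the two models have risks of the same order. For small $s$, the logarithm of the error in wavelengths is larger in the multi-scale model by a factor of order $1/s$, as long as the error remains below the order $\kappa$.
\end{rmk}

We next allow stochastic volatility, including leverage effects, as in \cite{HK}. For $\nu=1,2$ suppose that
\begin{equation}\label{sv}
dX^\nu_t=\sigma^\nu_t\,dB^\nu_t,\qquad t\in[-2\delta,1+2\delta].
\end{equation}
Here $\sigma^\nu$ is positive and is adapted to a filtration, possibly depending on $\nu$, in which $B^\nu_t-B^\nu_{-2\delta}$ is a Brownian motion. In the original time units, let $(\widehat\sigma^\nu_k)^2$ be the average of $(\Delta_lX^\nu)^2/\tau_J$ over the $\lceil\tau_J^{-1/2}\rceil$ observed returns nearest to the $k$-th one. We apply Steps 1--4 to the returns $\Delta_kX^\nu/\widehat\sigma^\nu_k$ and put $\widetilde\theta_j(t)=\widetilde\vartheta(Nt)/N$.

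\begin{theorem}\label{thm:sv}
Fix $p$, $\delta$, $R\in(0,1/2]$, $\kappa\in(0,\kappa_0]$ and $J-j$, and let $J\to\infty$. Suppose that $\sup\sigma^\nu$, $\sup(1/\sigma^\nu)$ and the $\alpha$-H\"older seminorm of $\sigma^\nu$ are bounded in probability, for $\nu=1,2$ and some $\alpha>0$. Then, along any sequence of parameters in $\mathcal P$,
\[
\int_0^1|\widetilde\theta_j(t)-\theta_j(t)|\,dt=O_p(\tau_J).
\]
\end{theorem}

Corollary \ref{cor} and Theorem \ref{thm:sv} are proved in Section \ref{sec:rest}.

\section{Summary}\label{sec:summary}

We have determined how accurately a Lipschitz lag at one wavelet scale can be tracked. The minimax risk is identified up to a constant factor when $s\ge1$, and up to a constant in the exponent when $s$ is small. Every fixed positive correlation permits tracking within a bounded number of wavelengths, but this number grows faster than any power of $1/s$.

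Several restrictions should be kept in mind. Unlike \cite{HK}, we do not allow missing observations. We do not treat microstructure noise. The estimator uses $\kappa$, the sign of the correlation, and its size within a factor of two. Its constants are far too large for practical use, and we report no numerical experiments. A practical adaptive procedure with the same guarantees remains to be found.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:exist}}

A change of variables gives $\|U_{r,\theta}\|\le\sup|r|$. The summands of $K$ act on mutually orthogonal subspaces, so $\|K\|\le1$. For any contraction $K$, take independent two-sided Brownian motions $B^1,B'$ and define
\[
B^2(v)=B^1(Kv)+B'\big((\mathrm{Id}-K^*K)^{1/2}v\big).
\]
This is a white noise and satisfies \eqref{coupling}. The last assertion follows from Parseval's identity.\qed

\subsection{Facts about Gaussian vectors}

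All Gaussian vectors below are centered. We use five standard facts.

\begin{enumerate}
\item[(G1)] If the covariance matrices $\Sigma,\Sigma'$ have spectra in $[1/2,2]$, their Kullback--Leibler divergence satisfies $\mathrm{KL}\le C\|\Sigma-\Sigma'\|_F^2$. The total variation distance is at most $\min\{\sqrt{\mathrm{KL}/2},\,1-e^{-\mathrm{KL}}/2\}$ \cite[Section 2.4]{Ts}.

\item[(G2)] A polynomial $Q$ of degree at most $n$ in a Gaussian vector satisfies $\E Q^4\le9^n(\E Q^2)^2$ \cite[Chapter 5]{Ja}. By the Paley--Zygmund inequality, $\PP(|Q|\ge|\E Q|/2)\ge\frac9{16}9^{-n}$.

\item[(G3)] If the covariance matrix has spectrum in $[2/3,4/3]$ and the events $E_a$ depend on disjoint sets of coordinates, then $\PP(\bigcap_aE_a)\le\prod_a\PP(E_a)^{1/2}$. This is \cite[Theorem 1(i)]{CDP}, since the covariance matrix is at most twice its block-diagonal part.

\item[(G4)] Let $\zeta$ have unit variances and covariance matrix $\Sigma$. Let $Q=\sum_Ec_E\prod_{u\in E}\zeta_u$, where the sets $E$ are distinct, have $n$ elements, and each index mutually independent variables. Then $\E Q^2\le\|\Sigma\|^n\sum_Ec_E^2$. Indeed, each monomial is its own Wick product. Hence $\E Q^2=n!\langle F,\Sigma^{\otimes n}F\rangle$ for the symmetric coefficient tensor $F$, and $n!\|F\|_F^2=\sum_E c_E^2$.

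\item[(G5)] For Hilbert--Schmidt operators $K,\tilde K$ of norm at most $1/2$, the laws given by \eqref{coupling} have densities $\mathcal L_K,\mathcal L_{\tilde K}$ with respect to the law for $K=0$, and
\[
\E_0[\mathcal L_K\mathcal L_{\tilde K}]=\det(\mathrm{Id}-K\tilde K^*)^{-1}.
\]
In finite dimension this is a Gaussian integral. The general case follows because the densities of finite-dimensional projections form $L^2$-bounded martingales.
\end{enumerate}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}\label{sec:upper}

We work in the rescaled time of Section \ref{sec:est}. We take $\varepsilon_0\le1/24$ and $\kappa_0=\varepsilon_0^2$. Then
\begin{equation}\label{hprop}
1/h\le\varepsilon_0,\qquad\varepsilon_0\le\kappa h\le2\varepsilon_0,\qquad \kappa H\le1,
\end{equation}
so $f(t):=\vartheta(tH)$ is $1$-Lipschitz.

The definition of $L$ gives $\log S\le C+C/(s^p\log(e+1/s))$. The zero estimator has rescaled error at most $N$. It proves the bound when $N$ is bounded, because $s^{-1/3}\ge N^{-1/3}$. It also proves the bound when $s\le1$ and $S>N^{\gamma/2}$. For $s>1$, $S$ is a constant. We may therefore assume that $N$ is large and $S\le N^{\gamma/2}$. Then $m\ge\lfloor N^{\gamma/2}\rfloor$, and every trial lag used is at most $\frac32\delta N$ in absolute value.

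\subsubsection{Reduction to a sequence model}

The bounds on the derivatives of $\widehat g$ imply that $g$, $\Psi$ and their first two derivatives are bounded by $\ee(x)$. The same holds for $g_\tau$, uniformly in $\tau$, since $1/\mathsf d(\tau\lambda)$ is analytic and uniformly bounded near $[-2\pi,2\pi]$. The translates of the support of $\widehat g$ by $2\pi\mathbb Z$ are disjoint. Poisson summation therefore gives
\begin{equation}\label{poisson}
\sum_{u\in\mathbb Z}g(t-u)g(t'-u)=\Psi(t-t'),\qquad\sum_{x\in\mathbb Z}\Psi(x-y)\Psi(x-y')=\Psi*\Psi(y-y').
\end{equation}
For $p=1$ we also have $\Psi\ge0$ and $\sum_x\Psi(x-y)=\widehat g(0)^2>0$. Define
\[
\Gamma(u,v)=\int r(t)g(t-u)g(\varphi(t)-v)\sqrt{\varphi'(t)}\,dt.
\]
Since $|v-\varphi(u)|\le|v-\varphi(t)|+2|t-u|$,
\begin{equation}\label{decay}
|\Gamma(u,v)|\le R\,\ee(v-\varphi(u)).
\end{equation}

\begin{lemma}\label{lem:red}
The auxiliary noises of Step 1 exist, and $\|\Gamma\|\le1/4$. The law of $(\xi,\eta)$ is within total variation distance $N\ee(\delta N)$ of the Gaussian law with the same marginals and cross-covariance $\Gamma$.
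\end{lemma}

\begin{proof}
Let $\tilde g=\sum_kg_\tau(k\tau)1_{[k\tau,(k+1)\tau)}$. The spectrum of $g_\tau$ lies in $[-\pi/\tau,\pi/\tau]$, and $|\mathsf d|\ge2/\pi$ on $[-\pi,\pi]$. The sampling theorem and the disjointness of the translates give
\[
\Big\|\sum_ua_u\tilde g(\cdot-u)\Big\|_2=\Big\|\sum_ua_ug_\tau(\cdot-u)\Big\|_2\le\|\widehat g_\tau\|_\infty|a|\le\frac\pi4|a|.
\]
Restricting to the observation interval only decreases the left side. So the covariance matrix of the filtered returns is below the identity, and noise can complete it. The same bound for $g$ gives $\|\Gamma\|\le\frac14\sup r\le\frac14$.

The Fourier transforms of $\tilde g$ and $g$ agree on $[-\pi/\tau,\pi/\tau]$, and $K$ involves only these frequencies. By the location of the spectrum of $g$,
\[
\langle\tilde g(\cdot-u),K\tilde g(\cdot-v)\rangle=\langle g(\cdot-u),U_{r,\vartheta}\,g(\cdot-v)\rangle=\Gamma(u,v).
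\]
Restricting to the observation interval changes each entry by at most $\ee(\delta N)$. Now apply (G1).
\end{proof}

The rescaled loss is $O(N)$, so this distance contributes $O(N^{-1/3})=O(s^{-1/3})$ to the rescaled risk. From now on we assume that the cross-covariance is exactly $\Gamma$.

\begin{lemma}\label{lem:block}
Let $I$ be a half-open interval with integer endpoints, and let $\bar r\in[R,2R]$ be the mean of $r$ over $I$. Suppose that $I$ lies within distance $\rho$ of a point $t_0$, where $1\le\rho\le4/\kappa$. Then, for every integer $x$,
\[
\Big|\frac1{|I|}\sum_{u\in I}\Gamma(u,u+x)-\bar r\,\Psi(x-\vartheta(t_0))\Big|\le R\Big(\kappa\rho+\frac1{|I|}\Big)\ee(x-\vartheta(t_0)).
\]
\end{lemma}

\begin{proof}
Put $y_0=\vartheta(t_0)$. In $\Gamma(u,u+x)$ replace $\varphi(t)$ by $t+y_0$ and $\varphi'$ by $1$. By the mean value theorem, this changes the integrand by at most $R\kappa(|t-u|+\rho)\ee(t-u)\ee(x-y_0)$. Next, by \eqref{poisson},
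\[
\Big|\sum_{u\in I}g(t-u)g(t+y_0-x-u)-1_I(t)\Psi(x-y_0)\Big|\le\ee(\mathrm{dist}(t,\partial I))\,\ee(x-y_0).
\]
Integrating both bounds in $t$ proves the claim.
\end{proof}

\subsubsection{Error probabilities of the alarms}

Here $s\le1$ and $L_0$ is large. The first lemma uses the familiar principle that a Lipschitz function is nearly affine where its slope is nearly maximal; compare \cite{BJLPS}.

\begin{lemma}\label{lem:flat}
Every dyadic interval of length $M_\iota$ contains a dyadic interval $I$ with $|I|\ge M_\iota^{3/4}$ such that, for some $\beta\in[-1,1]\cap L_\iota^{-1}\mathbb Z$ and all $d\in\mathcal D_I$,
\[
\sum_{i:\ i,\,i+d\in I}|f(i+d)-f(i)-\beta d|\le C|I|\omega_d .
\]
\end{lemma}

\begin{proof}
Drop the index $\iota$. Let $V_\ell\in[-1,1]$ be the largest mean slope of $f$ over the dyadic subintervals of height $\ell$. Let $\ell_0$ maximize $V_\ell+8\ell/L$ over $0\le\ell\le L$. Comparison with $\ell=L$ gives $\ell_0\ge3L/4$. Let $I$ attain $V_{\ell_0}$, and take $\beta$ within $1/L$ of $V_{\ell_0}$.

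Given $d\in\mathcal D_I$, choose $\ell$ with $d/(2L)<2^\ell\le d/L$. Let $f_\ell$ interpolate $f$ linearly between the multiples of $2^\ell$, so that $|f-f_\ell|\le d/L$. On $I$, the function $f_\ell'-V_{\ell_0}$ has mean zero and is at most $8(\ell_0-\ell)/L$. Hence
\[
\sum_{i}|f_\ell(i+d)-f_\ell(i)-V_{\ell_0}d|\le d\int_I|f'_\ell-V_{\ell_0}|\le16\,d\,|I|(\ell_0-\ell)/L .
\]
Finally, $\ell_0-\ell\le\log_2(|I|/d)+\log_2(2L)\le2\log_2(|I|/d)$ and $d/L\le\omega_d$.
\end{proof}

Put $y_k^*=\lfloor f(kS)/S\rfloor$. Then $|y^*_k|\le W$ and $|y^*_{k+1}-y^*_k|\le1$.

\begin{lemma}\label{lem:alarm}
The constants $\varepsilon_0$ and $c_1$ can be chosen so that the following holds. For every $\varepsilon>0$, if $A$ and $L_0$ are large enough, then
\[
\PP(\A_2(k,y_k^*)=0)\le\varepsilon,\qquad\PP(\A_8(k,y)=1)\le\varepsilon\quad\text{whenever }|y-y^*_k|\ge100 .
\]
\end{lemma}

\begin{proof}
\emph{Truncation.} Column $k$ involves at most $SH$ of the variables $\xi_u$. Let $D=L^3$, and on the corresponding rows replace $\Gamma$ by
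\[
\Gamma^D(u,v)=\Gamma(u,v)1\{|v-\varphi(u)|\le D\}.
\]
By \eqref{hprop} and \eqref{decay}, the squared Hilbert--Schmidt norm of the change is at most $SHR^2\ee(D)\le2^{45L}\ee(L^3)$. This tends to zero as $L\to\infty$. By (G1) we may work with $\Gamma^D$, whose norm is at most $1/3$.

\smallskip\emph{One cell.} Let $\mu(i,x)=\E Y_\iota(i,x)$. We claim that, for small $\varepsilon_0$ and large $L_0$,
\begin{equation}\label{cell}
\mu(i,x)=0\ \text{ if }|x-f(i)|>D+1,\qquad\sum_x\mu(i,x)\ge cs^{p/2},\qquad\sum_x|\mu(i,x)|\le1.1\sum_x\mu(i,x).
\end{equation}
By Lemma \ref{lem:block} and \eqref{hprop}, there is $\bar r_{i,b}\in[R,2R]$ such that
\[
|\E Z_b(i,x)-\sqrt h\,\bar r_{i,b}\Psi(x-f(i))|\le\sqrt hR\,(\varepsilon_0+\ee(D))\,\ee(x-f(i)).
\]
Moreover $hR^2\ge\varepsilon_0s$, and $\E Z_b(i,x)=0$ if $|x-f(i)|>D+1$. This gives \eqref{cell} for $p=1$. For $p=2$, Wick's formula gives
\[
\mu(i,x)=\E Z_0\,\E Z_{b_\iota}+h^{-1}\sum_{u,u'}\Gamma^D(u,u'+x)\Gamma^D(u',u+x),
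\]
where $u$ and $u'$ range over the two sub-blocks. The numbers $u'+x-\varphi(u)$ and $u+x-\varphi(u')$ differ by at least $h$, and their average is within $1$ of $x-f(i)$. So the last term vanishes for $|x-f(i)|>D+1$, and its absolute sum over $x$ is at most $hR^2\ee(h)$. The main term is $h\bar r_{i,0}\bar r_{i,b_\iota}\Psi(x-f(i))^2\ge0$, and $\sum_x\Psi(x-f(i))^2=\|\Psi\|_2^2$. This proves \eqref{cell} and fixes $\varepsilon_0$.

\smallskip\emph{Monomials.} Expand \eqref{chain} into monomials in $\xi$ and $\eta$. Consecutive cells of a chain are $d\ge M_\iota^{1/2}$ blocks apart. Their $\eta$-indices are therefore separated by at least $(d-1)H-2d>2D$. So the indices $u$ and the indices $u+x$ both increase strictly along each term. A monomial thus determines the term from which it came.

By Wick's formula, the expectation of a monomial is a sum over the bijections between its $\xi$-indices and its $\eta$-indices. Only bijections that preserve every cell contribute. To see this, consider the first cell that is not preserved. Some index $u$ of it is matched to an index $v$ of a later cell, and some index $v'$ of it is matched to an index $u'>u$ of a later cell. If both covariances were nonzero, then $v-v'\le2D+\varphi(u)-\varphi(u')\le2D$, which is false. Hence, for every contributing chain,
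\begin{equation}\label{factor}
\E\prod_aY_\iota(z_a)=\prod_a\mu(z_a).
\end{equation}
Summing over dyadic ranges of $d$, we also have
\begin{equation}\label{G}
cL_\iota\log L_\iota\le G:=\sum_{d\in\mathcal D_I}\omega_d^{-1}\le CL_\iota\log L_\iota,\qquad\sum_{d,y}w(d,y)^2\le CG .
\end{equation}

\smallskip\emph{The box on the path.} Fix a design and write $n=L_\iota$, $M=M_\iota$. Split the column into $S/M\ge M^{14}$ dyadic windows of length $M$. In each window take $I,\beta$ from Lemma \ref{lem:flat}, and put $x^\circ=\lfloor f(\min I)\rfloor$. The resulting statistic $Q$ belongs to the box $(k,y_k^*)$. For $\mathbf i=(i_0,\dots,i_n)$ let
\[
\mathsf w(\mathbf i)=\prod_{a=1}^nw\big(i_a-i_{a-1},f(i_a)-f(i_{a-1})\big).
\]
If $|x_a-f(i_a)|\le D+1$ for all $a$, the restrictions on the $x_a$ in \eqref{chain} are satisfied. Since $\omega_d\ge M^{1/2}/n$, the weight of such a chain is $\mathsf w(\mathbf i)(1+O(n^5M^{-1/2}))$. Also $1.1^{n+1}n^5M^{-1/2}\to0$ as $n\to\infty$. Thus \eqref{cell} and \eqref{factor} give
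\[
\E Q\ge\tfrac12(cs^{p/2})^{n+1}\sum_{\mathbf i}\mathsf w(\mathbf i).
\]
Let $i_0$ be uniform on the left half of $I$, and let the steps $d_a=i_a-i_{a-1}$ be independent with law $(G\omega_d)^{-1}$. Each $i_{a-1}$ is independent of $d_a$ and has point probabilities at most $2/|I|$. Jensen's inequality and Lemma \ref{lem:flat} yield
\[
\sum_{\mathbf i}\mathsf w(\mathbf i)=\frac{|I|}2G^n\,\E\exp\Big(-\sum_{a=1}^n\frac{|f(i_a)-f(i_{a-1})-\beta d_a|}{\omega_{d_a}}\Big)\ge(cG)^n .
\]
So $\E Q\ge\mathsf t_\iota$ for a suitable $c_1$.

The degree of $Q$ is at most $4(n+1)$, and $9^4<2^{13}$. By (G2), $\PP(|Q|\ge\mathsf t_\iota/2)\ge M^{-13}$ for large $n$. Every index $u+x$ occurring in $Q$ is within $4M$ of $\varphi(u)$. The statistics chosen in non-adjacent windows therefore use disjoint coordinates. By (G3), all of them are below $\mathsf t_\iota/2$ in absolute value with probability at most $(1-M^{-13})^{M^{14}/4}\le e^{-M/4}$. This proves the first assertion.

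\smallskip\emph{Boxes away from the path.} Let $\Delta=|y-y_k^*|S\ge100S$. The trial lags in the box satisfy $|x-yS|\le4S$, and $|\vartheta(u)-y_k^*S|\le2S$ in the column. Hence $\Gamma^D(u,u'+x)\ne0$ forces $|u'-u|\in[0.9\Delta,1.1\Delta]$. The nonzero distances between the $\xi$-indices of one monomial lie in
\begin{align*}
&[h,3h]\cup[\tfrac12HM_1^{1/2},HM_1]&&\text{for design 1},\\
&[10h,12h]\cup[\tfrac12HM_1^{3/2},HM_1^3]&&\text{for design 2}.
\end{align*}
The interval $[0.9\Delta,1.1\Delta]$ cannot meet both sets. So, for one of the designs, every monomial of every statistic in the box is a product of independent variables. For this design, (G4) and \eqref{G} give $\E Q^2\le3M_\iota^2(CL_\iota\log L_\iota)^{L_\iota}$. The box contains at most $S^3$ statistics of this design, and $s^{-p}\le L\log L$. For $A>C$, Markov's inequality gives
\[
\PP(\A_8(k,y)=1)\le CS^4\Big(\frac C{s^pL_\iota\log L_\iota}\Big)^{L_\iota}\le C\,2^{180L}(C/A)^L .
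\]
This is as small as we wish when $A$ is large.
\end{proof}

\subsubsection{Completion of the proof of the upper bound}

Fix $A$ and $L_0$ as in Lemma \ref{lem:alarm} with $\varepsilon=20^{-16}$.

\begin{lemma}\label{lem:peierls}
Run Step 4 with any random $\{0,1\}$-valued array $\A$ in place of $\A_4$. Let $\Omega'$ be the event that $\A_2\le\A\le\A_8$ in every box. Then
\[
\sup_{0\le t\le N}\E\big[|\widetilde\vartheta(t)-\vartheta(t)|^21_{\Omega'}\big]\le CS^2 .
\]
\end{lemma}

\begin{proof}
It suffices to bound $\E[|\widehat y_{k_0}-y^*_{k_0}|^21_{\Omega'}]$ for each $k_0$. Suppose that $|\widehat y_{k_0}-y^*_{k_0}|\ge100$. Let $E$ be the maximal interval of columns containing $k_0$ on which $|\widehat y-y^*|\ge100$, and let $\ell$ be its cardinality. The difference $\widehat y-y^*$ has steps at most $3$, so it has constant sign on $E$, say positive. If $\ell<m$, then $|\widehat y_{k_0}-y^*_{k_0}|\le100+3\ell$.

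Define a competitor which equals $\widehat y$ off $E$ and equals
\[
\max\Big\{y_k^*,\ \max_{k'\notin E}(\widehat y_{k'}-2|k-k'|)\Big\}\qquad\text{for }k\in E.
\]
It is admissible, and it agrees with $y^*$ on all but at most $200$ columns of $E$. On $\Omega'$, optimality of $\widehat y$ gives
\[
\sum_{k\in E}\A_8(k,\widehat y_k)+\sum_{k\in E}(1-\A_2(k,y_k^*))\ge\ell-200 .
\]
If $\ell\ge400$, one of the two sums has at least $\ell/8$ nonzero terms in columns of the same parity. Along an admissible path, such columns use disjoint coordinates, since $H>12$. For a fixed $E$ and a fixed path on it, Lemma \ref{lem:alarm} and (G3) bound the probability of this event by $2\cdot2^\ell\varepsilon^{\ell/16}=2\cdot10^{-\ell}$.

There are at most $C\ell5^\ell$ choices of $E$ and of the path if $\ell<m$, and at most $(2W+1)5^m$ if $\ell=m$. Therefore
\[
\E[|\widehat y_{k_0}-y^*_{k_0}|^21_{\Omega'}]\le C+C\sum_{\ell\geq1}\ell^32^{-\ell}+CW^32^{-m}\le C.\qedhere
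\]
\end{proof}

For $s\le1$, Lemma \ref{lem:peierls} with $\A=\A_4$ gives $\mathcal R_p\le CS/N$, as required.

Now let $s>1$. Fix an interval $I$ of Step 5, and put $y_0=\vartheta(\min I)$ and $e_0=|\widetilde\vartheta(\min I)-y_0|$. By Lemma \ref{lem:peierls}, $\E e_0^2\le C$. Note that
\[
\kappa|I|\le4\lambda,\qquad1/|I|\le\lambda,\qquad R^2|I|\ge\lambda^{-2}.
\]
Write $F_I(y)=(\bar r/R)\,\Psi*\Psi(y-y_0)+\varrho(y)$. By Lemma \ref{lem:block} and \eqref{poisson}, the means of $\varrho(y),\varrho'(y),\varrho''(y)$ are $O(\lambda)$. Up to constants, these three variables are bilinear forms in $(\xi,\eta)$ whose coefficient matrices have squared Hilbert--Schmidt norm at most $C/(R^2|I|)$. So their variances are $O(\lambda^2)$. By (G2) and the fundamental theorem of calculus, the supremum of $|\varrho|+|\varrho'|$ over any unit interval has $L^4$ norm $O(\lambda)$. Summing over unit intervals shows that
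\[
\Xi=\sup_{|y|\le\delta N}\frac{|\varrho(y)|+|\varrho'(y)|}{\lambda\sqrt{1+|y-y_0|}}\qquad\text{satisfies}\qquad\E\Xi^4\le C .
\]

Let $d$ be the distance from the maximizer in Step 5 to $y_0$. The function $\Psi*\Psi$ has the nonnegative Fourier transform $\widehat g^4$, so $\Psi*\Psi(0)-\Psi*\Psi(d)\ge c\min(d^2,1)$. Compare the criterion at the maximizer and at $y_0$. If $d\le1$, we get $cd^2\le\lambda(2\Xi+1)d$. If $d>1$, we get
\[
c+\lambda d\le3\lambda\Xi\sqrt d+2\lambda e_0\le\tfrac12\lambda d+\tfrac12\lambda V,\qquad V=9\Xi^2+4e_0 .
\]
In the second case $d\le V$ and $2c\le\lambda V$, so $d\le C\lambda V^2$. Hence $\E d\le C\lambda$. Since $|\vartheta-y_0|\le4\lambda$ on $I$, we conclude that $\mathcal R_p\le Cs^{-1/3}/N$.\qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}\label{sec:lower}

We first construct a random Lipschitz path which rarely meets any prescribed sequence. We then use it as a prior for the lag. In this subsection $L$ and $H$ are new parameters.

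\subsubsection{A random Lipschitz path}

Let $L$ be a large integer and $\alpha=L^{-1/2}$. Fix a unit vector $\mathbf n\in\mathbb R^3$. Let $\mathsf B$ be the rotation by the angle $\alpha$ about an axis orthogonal to $\mathbf n$. A \emph{twist} is a rotation about $\mathbf n$ by a uniform random angle.

\begin{lemma}\label{lem:rot}
Let $5\le n\le L$ and let $T_0,\dots,T_n$ be independent twists. For any unit vector $\mathbf a$, any $\mathbf b\ne0$ and any choice of signs, the variable $\langle\mathbf a,T_0\mathsf B^{\pm1}T_1\cdots\mathsf B^{\pm1}T_n\mathbf b\rangle$ has a density bounded by $CL/(n|\mathbf b|)$.
\end{lemma}

\begin{proof}
We may take $|\mathbf b|=1$. Call the variable $X$, and let $\mathsf P_l$ be the Legendre polynomials. For unit vectors and a twist $T$, the addition theorem gives $\E\mathsf P_l(\langle\mathbf a,T\mathbf b\rangle)=\mathsf P_l(\langle\mathbf a,\mathbf n\rangle)\mathsf P_l(\langle\mathbf n,\mathbf b\rangle)$. Iterating and using $|\mathsf P_l|\le1$, we obtain $|\E\mathsf P_l(X)|\le|\mathsf P_l(\cos\alpha)|^n$. The Legendre expansion then bounds the density by $\sum_l(l+\frac12)|\mathsf P_l(\cos\alpha)|^n$.

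Put $y_l=l(l+1)\sin^2(\alpha/2)$. If $y_l\le1$, the alternating sum $\mathsf P_l(\cos\alpha)=\sum_k\binom lk\binom{l+k}k(-\sin^2(\alpha/2))^k$ has decreasing terms. Hence $0\le\mathsf P_l(\cos\alpha)\le1-y_l+y_l^2/4\le e^{-y_l}$, and these indices contribute at most $C/(n\alpha^2)$. If $y_l>1$, then $l\sin\alpha\ge1$. Bernstein's inequality $|\mathsf P_l(\cos\alpha)|\le(2/(\pi l\sin\alpha))^{1/2}$ \cite[Theorem 7.3.3]{Sz} shows that these indices contribute at most $C(2/\pi)^{n/2}\alpha^{-2}$.
\end{proof}

\begin{lemma}\label{lem:path}
For every large $L$ there is a random $1$-Lipschitz function $\Pi$ on $[0,2^L]$ with $\Pi(0)=0$ such that, for all real sequences $(x_i)$ and all $k\ge1$,
\begin{equation}\label{kpoint}
\sum_{0<i_1<\dots<i_k<2^L}\PP\big(|\Pi(i_a)-x_{i_a}|\le1\text{ for all }a\big)\le(CL\log L)^k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} To each dyadic interval $I\subset[0,2^L)$ attach a twist $T_I$ and a variable $\upsilon_I$ uniform on $[-1,1]$, all independent. Let $O_{[0,2^L)}$ be the identity, and put $O_{I^\pm}=O_IT_I\mathsf B^{\pm1}$ for the two halves $I^\pm$ of $I$. Let $\mathbf v=O_I\mathbf n$ on each unit interval $I$. Set $\Pi=(\Pi_1+\Pi_2)/2$, where
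\[
\Pi_1(t)=\int_0^t\langle\mathbf n,\mathbf v(u)\rangle du,\qquad\Pi_2(t)=\frac1{L+1}\sum_I\upsilon_I\,|I\cap[0,t]| .
\]
Thus $\Pi_1$ is the projection of a random Koch-type curve, and $\Pi_2$ is a hierarchical path of the kind used in \cite{HM}. We write $\Pi_1(G)$ for the increment over an interval $G$.

By induction on the height $\ell$ of $I$, we have $\int_I\mathbf v=|I|(\cos\alpha)^\ell O_I\mathbf n$, and $(\cos\alpha)^\ell\ge1/2$. It follows that, for an interval $G\subset I$ with integer endpoints,
\begin{equation}\label{chord}
\Big|\int_G\mathbf v\Big|\ge|G|/4\qquad\text{if }|G|\ge|I|/(2L^2).
\end{equation}
Indeed, consider the dyadic intervals $I'\subset G$ which lie $\min(\ell,\lceil4\log_2L\rceil)$ levels below $I$. They cover $G$ up to a set of length $2|I|L^{-4}$. For each of them, the angle between $O_{I'}\mathbf n$ and $O_I\mathbf n$ is $O(\alpha\log L)=o(1)$.

\smallskip\emph{The tree of a configuration.} Fix $0=i_0<i_1<\dots<i_k$. Let $G_a=[i_{a-1},i_a)$ and $d_a=|G_a|$. Let $I_a$ be the smallest dyadic interval containing $i_{a-1}$ and $i_a$. The $I_a$ are the $k$ branch points of the binary tree spanned by $i_0,\dots,i_k$. Let $n_a\in\{1,\dots,L\}$ be the difference in height between $I_a$ and the next branch point above it. For the top branch point, use $L+1$ as the upper height. Call $a$ \emph{good} if $d_a\ge|I_a|/L^2$ and $n_a\ge6\log_2L$. We claim that the probability in \eqref{kpoint} is at most
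\begin{equation}\label{joint}
\prod_{a=1}^k\frac{CL}{d_a}\ \prod_{a\text{ good}}\frac1{n_a}.
\end{equation}

The event confines each increment $\Pi_1(G_a)+\Pi_2(G_a)$ to a fixed interval of length $8$. Choose dyadic intervals $G_a'\subset G_a$ with $|G_a'|\ge d_a/4$. The variable $\upsilon_{G_a'}$ affects only the $a$-th increment. Integrating these $k$ variables out gives the bound
\[
\prod_a\min(1,CL/d_a)\,1\{|\Pi_1(G_a)-y_a|\le4+d_a/L\},
\]
where the $y_a$ depend only on the remaining $\upsilon_I$. We condition on those.

For good $a$, let $I_a^*$ be the dyadic interval $\lfloor n_a/2\rfloor$ levels above $I_a$, and let $\mathcal T_a=\{T_I:I_a\subset I\subset I_a^*\}$. These sets of twists are disjoint, and $\mathcal T_a$ affects $\mathbf v$ only on $I_a^*$. For good $b$, obtain $G_b^\circ$ from $G_b$ by deleting every $I_a^*$ such that $a$ is good and $I_a\subsetneq I_b$. Such an $I_a^*$ has length at most $L^{-3}|I_b|\le d_b/L$. If it meets $G_b$, it contains $i_{b-1}$ or $i_b$. So $G_b^\circ$ is an interval of length at least $d_b(1-2/L)$, and the $b$-th indicator is at most that of
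\[
E_b=\{|\Pi_1(G_b^\circ)-y_b|\le4+3d_b/L\}.
\]
We discard the indicators whose index is not good.

If $I_a$ and $I_b$ are disjoint, then so are $I_a^*$ and $I_b$. Thus $E_b$ depends on $\mathcal T_a$ only if $I_b\subset I_a$. We can therefore integrate out the sets $\mathcal T_a$ one at a time, in increasing order of $|I_a|$, and each affects only $E_a$ among the remaining events. As a function of $\mathcal T_a$, the variable $\Pi_1(G_a^\circ)$ has the form in Lemma \ref{lem:rot} with $n=\lfloor n_a/2\rfloor$. By \eqref{chord}, $|\mathbf b|\ge d_a/8$. So each integration contributes a factor at most $C(1+L/d_a)/n_a$. Since $\min(1,CL/d)(1+L/d)\le CL/d$, this proves \eqref{joint}.

\smallskip\emph{Summation.} Put $\phi(n)=1$ for $n<6\log_2L$ and $\phi(n)=1/n$ otherwise, so that $\sum_{n\le L}\phi(n)\le C\log L$. If $d_a<|I_a|/L^2$, then $(|I_a|/d_a)^{1/2}\ge n_a$. Hence \eqref{joint} is at most
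\[
\prod_a\frac{CL\phi(n_a)}{|I_a|}\Big(\frac{|I_a|}{d_a}\Big)^{3/2}.
\]
There are at most $4^k$ shapes for the ordered tree. Fix the shape and the $n_a$; this fixes the lengths $|I_a|$. At most $\prod_a|I_a|$ configurations remain, because $i_a$ has at most $|I_a|$ possible values given $i_{a-1}$. It is thus enough to show that the average of $\prod_a(|I_a|/d_a)^{3/2}$ over these configurations is at most $C^k$.

Read the binary digits of the points along the $2k$ edges of the tree. The first digit of an edge is forced: it is $0$ on a left edge and $1$ on a right edge. The digits leading to $i_0=0$ are all zero. Under the average, all other digits are independent and fair.

Let $r_a$ be the number of consecutive ones in $i_{a-1}$ just after its forced $0$ at $I_a$. Let $r_a'$ be the number of consecutive zeros in $i_a$ just after its forced $1$ at $I_a$. The distances of the two points from the midpoint of $I_a$, together with $d_a\geq1$, give
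\[
|I_a|/d_a\le4\cdot2^{\min(r_a,r_a')}\le4\cdot2^{(r_a+r_a')/2}.
\]
Each digit of the tree belongs to at most one of these runs, because the nearest opposite digit above it identifies the run. A run meets the fair digits of an edge $e$ in an initial segment of equal digits. Let $\varrho_e$ be the length of the longest such segment. Then $\sum_a(r_a+r_a')\le2k+\sum_e\varrho_e$. The $\varrho_e$ are independent, and $\PP(\varrho_e\ge n)\le2^{1-n}$. So the average is at most $8^k2^{3k/2}\prod_e\E2^{3\varrho_e/4}\le C^k$.
\end{proof}

Let $\mathcal V$ be the number of integers $0\le i<2^L$ with $|\Pi(i)-x_i|\le1$. Expanding a product and using \eqref{kpoint}, we get $\E e^{a\mathcal V}\le e^a\sum_{k\ge0}(C(e^a-1)L\log L)^k$. We also have $(1+|x|)^{-3}\le8\sum_{y\in\mathbb Z}(1+|y|)^{-3}1\{|x-y|\le1\}$. By convexity of the exponential function it follows that, for every sequence $(x_i)$,
\begin{equation}\label{expmom}
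\E\exp\Big(a\sum_{0\le i<2^L}(1+|\Pi(i)-x_i|)^{-3}\Big)\le1+CaL\log L\qquad\text{if }0\le aL\log L\le c.
\end{equation}

\subsubsection{A second moment estimate}

Let $q_0$ be a smooth even function supported in $[-1/8,1/8]$ with $\widehat q_0\ge1$ on $[-2\pi,2\pi]$. Put $q=q_0$ if $p=1$ and $q=q_0''$ if $p=2$. Let $\mathsf Q$ be convolution with $q$, and let $\chi=q*q$.

Set $H=5/\kappa$ and $\ell=2^LH$. Let $\Upsilon$ be the linear interpolation of a random walk which starts at zero, has steps uniform on $[-1,1]$, and is independent of $\Pi$. Define
\begin{equation}\label{prior}
\zeta(t)=3t/H+\Pi(t/H)+\Upsilon(t/H),\qquad0\le t\le\ell .
\end{equation}
Then $\zeta(0)=0$, $\zeta$ is $\kappa$-Lipschitz, and $\zeta(t)\ge\kappa t/5$. For a sign $\epsilon$ put
\[
K_\zeta=3R\,\mathsf Q\,1_{[0,\ell]}U_{1,\epsilon\zeta}\,\mathsf Q .
\]
This is a Hilbert--Schmidt operator. Since $R^2\le s$, its norm is at most $1/2$ when $s$ is small.

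\begin{lemma}\label{lem:det}
There is a universal $c_2>0$ such that the following holds. If $L$ is large, $s^pL\log L\le c_2$, and $\tilde\zeta$ is an independent copy of $\zeta$, then $\E\det(\mathrm{Id}-K_\zeta K_{\tilde\zeta}^*)^{-2}\le5/4$.
\end{lemma}

\begin{proof}
Write $\varphi(t)=t+\epsilon\zeta(t)$ and $\tilde\varphi(t)=t+\epsilon\tilde\zeta(t)$, and set
\[
\Delta=\varphi-\tilde\varphi,\qquad\Delta_i=\Delta(iH),\qquad\mathcal N=\sum_{0\le i<2^L}(1+|\Delta_i|)^{-3}.
\]
The function $\Delta$ is $2\kappa$-Lipschitz, so it varies by at most $10$ over a block of length $H$. Apart from zero, $K_\zeta K^*_{\tilde\zeta}$ has the same eigenvalues $\lambda_n$ as the operator on $L^2[0,\ell]$ with kernel
\[
T(t,t'')=9R^2\int_0^\ell\sqrt{\varphi'(t)\tilde\varphi'(t')}\;\chi(\varphi(t)-\tilde\varphi(t'))\,\chi(t'-t'')\,dt'.
\]
Since $|\lambda_n|\le1/4$, Lidskii's theorem \cite{Si} gives
\[
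-\log\det(\mathrm{Id}-K_\zeta K_{\tilde\zeta}^*)\le F+\sum_n|\lambda_n|^2,\qquad F=\int_0^\ell T(t,t)\,dt .
\]

\smallskip\emph{The eigenvalue term.} The Hilbert--Schmidt norm of $T$ grows with $\ell$ even when the two paths are far apart, so we first conjugate by an exponential weight, in the manner of \cite{CT}. We have $|T|\le CR^2$. Moreover $T(t,t'')=0$ unless $|\tilde\varphi(t'')-\tilde\varphi(t)-\Delta(t)|\le1$, which confines $t''$ to an interval of bounded length.

Suppose that $T(t,t'')\ne0$ and $|\Delta(t)|\ge4$. Then $t''-t$ has the sign of $\Delta(t)$, and $|\Delta(t)|/2\le|t''-t|\le2|\Delta(t)|$. As $\kappa\le1/8$, the function $\Delta$ keeps its sign between $t$ and $t''$. With $\omega(t)=\int_0^t\operatorname{sign}\Delta$, we get $\omega(t'')-\omega(t)\ge|\Delta(t)|/2$. If instead $|\Delta(t)|<4$, then $|t''-t|\le C$. In both cases
\[
e^{\omega(t)}|T(t,t'')|e^{-\omega(t'')}\le CR^2e^{-|\Delta(t)|/2}.
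\]
Conjugation preserves eigenvalues. Weyl's inequality \cite{Si} therefore gives
\[
\sum_n|\lambda_n|^2\le CR^4\int_0^\ell e^{-|\Delta(t)|}dt\le CR^4H\mathcal N\le Cs^2\mathcal N .
\]

\smallskip\emph{The trace term.} Write $F=\sum_iF_i$, where $F_i$ is the integral over $[iH,(i+1)H]$. Then $|F_i|\le Cs\,1\{|\Delta_i|\le11\}$. For $p=1$ this gives $F\le Cs\mathcal N$, so the expectation in the lemma is at most $\E e^{Cs\mathcal N}$.

For $p=2$ we gain a second factor $s$ from the vanishing moments of $q$. Let $\mathcal G_i$ be generated by $\tilde\zeta$, $\Pi$ and $\Upsilon(1),\dots,\Upsilon(i)$. Since $|\widehat\chi(\lambda)|\le C\lambda^4$ and $\widehat\chi$ is integrable,
\[
\sup_x|\E\chi(x+\Upsilon(n))|\le\frac1{2\pi}\int|\widehat\chi(\lambda)|\Big|\frac{\sin\lambda}\lambda\Big|^nd\lambda\le C(1+n)^{-5/2}.
\]
Let $n\ge i$ and let $t$ lie in block $n$. The increment $\Upsilon(n)-\Upsilon(i)$ enters $\varphi(t)$ additively. It is independent of $\mathcal G_i$ and of the step $\Upsilon(n+1)-\Upsilon(n)$, which together determine $\varphi'(t)$ and the rest of $\varphi(t)$. Integrating it out first, we obtain
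\[
|\E[F_n\mid\mathcal G_i]|\le Cs\,(1+n-i)^{-5/2}\,1\{|\Delta_i|\le11(1+n-i)\}.
\]
The sum over $n\ge i$ is at most $Cs(1+|\Delta_i|)^{-3/2}$. Hence $|\E[F\mid\mathcal G_0]|\le Cs$. Likewise, the martingale differences
\[
\E[F\mid\mathcal G_{i+1}]-\E[F\mid\mathcal G_i]=F_i+\sum_{n>i}\E[F_n\mid\mathcal G_{i+1}]-\sum_{n\ge i}\E[F_n\mid\mathcal G_i]
\]
are bounded in absolute value by the $\mathcal G_i$-measurable quantities $b_i=Cs(1+|\Delta_i|)^{-3/2}$. Hoeffding's lemma gives $\E\exp(4F-8\sum_i b_i^2)\le e^{Cs}$, and $\sum_i b_i^2=Cs^2\mathcal N$. By the Cauchy--Schwarz inequality, the expectation in the lemma is at most $e^{Cs}(\E e^{Cs^2\mathcal N})^{1/2}$.

In both cases we have the bound $e^{Cs}\E e^{Cs^p\mathcal N}$. Apply \eqref{expmom} conditionally on $\tilde\zeta$ and $\Upsilon$, and take $c_2$ small.
\end{proof}

\subsubsection{Completion of the proof of the lower bound}

We work in rescaled time, with $r\equiv R$ and all other correlations equal to zero. Then $K=RPU_{1,\vartheta}P$, where $P=P_0$ if $p=2$ and $P=\bar P_0$ if $p=1$.

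Let $0<\ell\le\delta N/2$, and cover at least half of $[0,N]$ by disjoint windows of length $2\ell$. Let $\zeta$ be a random $\kappa$-Lipschitz function on $[0,\ell]$ with $\zeta(0)=0$ and $\zeta(t)\ge\kappa t/5$. Independently for each window, draw a fair sign $\epsilon$ and a copy of $\zeta$. Put $\vartheta(t)=\epsilon\zeta(d(t))$ there, where $d(t)$ is the distance from $t$ to the boundary of the window. Put $\vartheta=0$ elsewhere. This prior is supported on $\mathcal P$.

Consider the following condition.
\begin{itemize}
\item[$(*)$] For each window, given $\vartheta$ outside it, the laws of the data under $\epsilon=1$ and $\epsilon=-1$ are at total variation distance at most $1-c$.
\end{itemize}
Under $(*)$, any estimator has the wrong sign at a given point $t$ of the window with probability at least $c/2$. Its error is then at least $\kappa d(t)/5$. Integration gives
\begin{equation}\label{assouad}
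\mathcal R_p\ge c\kappa\ell/N .
\end{equation}

First take $\zeta(t)=\kappa t$ and $\ell=\min\{(R\kappa)^{-2/3},\delta N/2\}$. The kernel of $U_{1,\vartheta}P$ is $\sqrt{\varphi'(t)}\,\psi(\varphi(t)-x)$, where $\psi$ and $\psi'$ are square integrable. The operators $K_\pm$ corresponding to the two signs thus satisfy
\[
\|K_+-K_-\|_F^2\le CR^2\kappa^2(\ell^3+\ell)\le C,\qquad\|K_\pm\|\le1/2 .
\]
Applying (G1) to the normalized returns gives $(*)$. Hence $\mathcal R_p\ge c\min\{s^{-1/3}/N,\kappa\}$. This proves the lower bound when $s$ exceeds any fixed positive constant. It also proves it when $s\leq1$ and $N$ is bounded.

It remains to treat small $s$ and large $N$. Let $L$ be the largest integer such that $s^pL\log L\le c_2$ and $\ell=5\cdot2^L/\kappa\le\delta N/2$. It is large, because $\kappa N\ge N^\gamma$. Take $\zeta$ as in \eqref{prior}.

To verify $(*)$ we pass to a more informative experiment. Let $E_1,E_2$ be the two halves of the window, and let $E_3$ be its complement in $\mathbb R$. Given $\vartheta$, take three independent pairs $(B^1_a,B^2_a)$ with cross-covariance operators
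\[
K_a=3R\,\mathsf Q\,1_{E_a}U_{1,\vartheta}\,\mathsf Q,\qquad a=1,2,3.
\]
Let $\mathsf M$ be the Fourier multiplier which equals $1/\widehat q$ on the band of $P$ and zero elsewhere. It is a self-adjoint contraction, and $\mathsf M\mathsf Q=\mathsf Q\mathsf M=P$. With two further independent Brownian motions $B^1_0,B^2_0$, set
\[
B^\nu(u)=3^{-1/2}\sum_{a=1}^3B_a^\nu(\mathsf Mu)+B^\nu_0\big((\mathrm{Id}-\mathsf M^2)^{1/2}u\big).
\]
This pair has cross-covariance operator $RPU_{1,\vartheta}P$, so the data can be simulated from the three pairs. The law of the third pair does not depend on $(\epsilon,\zeta)$.

Fix $\epsilon$. Compare the law of the first two pairs, mixed over $\zeta$, with the law of four independent Brownian motions. By (G5), one plus their chi-square divergence equals
\[
\E\big[\det(\mathrm{Id}-K_1\tilde K_1^*)^{-1}\det(\mathrm{Id}-K_2\tilde K_2^*)^{-1}\big],
\]
where the tilde refers to an independent copy of $\zeta$. A translation turns $K_1$ into $K_\zeta$. A reflection of time turns $K_2$ into $K_\zeta$ with the opposite sign $\epsilon$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:det}, the expectation is at most $5/4$. Each of the two mixtures is thus within total variation distance $1/4$ of the same law, and $(*)$ holds.

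Now \eqref{assouad} gives $\mathcal R_p\ge c2^L/N$. By the maximality of $L$, either $2^L\ge c\kappa N$ or $L\ge c/(s^p\log(e+1/s))$. In the second case $2^L\ge c\,\Phi_p(s;c)$ after decreasing $c$. This completes the proof of Theorem \ref{thm:main}.\qed

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:sv}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:main} with $\gamma=1/2$. Part (a) is immediate. For (b), note that $\Phi_p(s;a)$ is decreasing in $s$. If $s^p=b/(j\log j)$ with $b$ fixed, then $\log\Phi_p(s;a)=(pa/b+o(1))j$. So $2^{-j}\Phi_p(s;C)\to0$ for large $b$, and $2^{-j}\Phi_p(s;c)\to\infty$ for small $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sv}]
We start in the original time units and omit $\nu$. The quadratic variation of $\int(\sigma_t-\sigma_{k\tau_J})dB_t$ over the $k$-th sampling interval is $O_p(\tau_J^{1+2\alpha})$, uniformly in $k$. The exponential inequality for continuous local martingales and a union bound give
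\[
\max_k|\Delta_kX-\sigma_{k\tau_J}\Delta_kB|=O_p(\tau_J^{1/2+\alpha}J).
\]
The averages of $(\Delta_lB)^2/\tau_J$ over $\lceil\tau_J^{-1/2}\rceil$ consecutive indices are uniformly $1+O_p(\tau_J^{1/4}J)$. Over such a stretch $\sigma$ varies by $O_p(\tau_J^{\alpha/2})$. Since also $\max_k|\Delta_kB|=O_p(\tau_J^{1/2}J)$, there is $a>0$ such that
\[
\max_k\tau_J^{-1/2}|\Delta_kX/\widehat\sigma_k-\Delta_kB|=O_p(\tau_J^a).
\]

Compare the coefficients of Step 1 computed from $\Delta_kX/\widehat\sigma_k$ with those computed from $\Delta_kB$, using the same auxiliary noises. As $J-j$ is fixed, the filter is fixed and summable. So the two sets of coefficients differ uniformly by $O_p(\tau_J^a)$, and both are uniformly $O_p(J)$.

As $R$ and $\kappa$ are fixed, so are $h$, $L$, $S$ and the thresholds $\mathsf t_\iota$. Up to a shift of indices, each statistic \eqref{chain} is one of finitely many polynomials. The two versions of these statistics therefore differ uniformly by $O_p(\tau_J^aJ^C)=o_p(1)$. With probability tending to one, the alarms computed from the data lie between the alarms $\A_2$ and $\A_8$ computed from $B$. Lemmas \ref{lem:red} and \ref{lem:peierls} and Markov's inequality now give $\int_0^1|\widetilde\theta_j-\theta_j|=O_p(S/N)=O_p(\tau_J)$.
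\end{proof}

\end{document}
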